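\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Boundedness of the Poincar\'e embedding as a gradient flow for graphs without a dominant vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic embeddings trained with a softmax loss often drift to the boundary of the Poincar\'e ball, and are kept inside by clipping or regularization. We prove that in the Poincar\'e disk the full softmax loss confines the points by itself, provided that every vertex of the input graph has leverage below $1/3$. Every gradient flow trajectory then converges, and the loss has a global minimizer. This covers all graphs with algebraic connectivity above $3$. The same conclusions hold for all $2$-connected regular graphs of degree at least $40$. Among weighted graphs the constant $1/3$ is sharp, and neither the leverage condition nor the degree condition suffices in any higher dimension.
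\end{abstract}

\section{Introduction}

Many datasets come as a graph of relations. Hyperbolic space is a popular target for representing them, because its exponential volume growth accommodates branching in very low dimension. The available methods fall into two families. Constructive methods place the points by an explicit rule, as in Sarkar's embedding of trees \cite{Sarkar} and its extensions \cite{Sala}. Optimization-based methods convert hyperbolic distances into probabilities by a softmax, and fit these probabilities to the data by gradient descent. The second family includes Poincar\'e embeddings \cite{NK17}, their Lorentz version \cite{NK18}, Poincar\'e maps for single-cell data \cite{Klim}, and hyperbolic image--text models \cite{Desai}. It is the subject of this paper.

A persistent difficulty with these methods is that points move toward the boundary, where floating-point arithmetic breaks down \cite{YuDeSa,Mishne}. Theory explains only part of this behavior. For a tree, Sarkar's construction drives the loss to zero as the edges lengthen, so there is no minimizer. For multiclass losses, Li et al.\ \cite{Li} identify a radial drift coefficient and show that the radius grows logarithmically when this coefficient stays positive. Papamichalis \cite{Papa} observes that softmax weights do not change when all distances grow together, so a large radius alone never implies a restoring drift. He proves boundedness for a single node under an implicit update, with conditions checked at each example. In \cite{Bergman}, a minimizer is obtained after adding a prior that blows up at the boundary. In Euclidean space, Jeong and Wu \cite{JW} studied boundedness and minimizers for t-SNE with perplexity proportional to the sample size, and Weinkove \cite{Weinkove} bounded the diameter along the SNE and t-SNE flows. These arguments use that many points cannot be nearly equidistant. In the hyperbolic plane, any number of distant points can be equidistant up to a bounded additive error.

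This leaves a basic question: \textit{when does the softmax loss, with no clipping and no penalty, keep all of the jointly trained points in a bounded region?} We know of no earlier general condition that guarantees this, or that guarantees a minimizer. Our answer uses the \emph{leverage} of a vertex, a number in $[0,1]$ that measures how much its neighbors depend on it for their connection to each other (Definition \ref{def:lev}). Internal vertices of a tree have leverage $1$.

\begin{Thm}[Main theorem 1, rough statement]
Suppose that all leverages are below $1/3$, or that the graph is $2$-connected with large and comparable degrees. Then every gradient flow trajectory in the Poincar\'e disk is bounded and converges.
\end{Thm}

Neither hypothesis involves the number of vertices, so both allow sparse graphs of any size. The estimate behind this theorem also controls minimizing sequences.

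\begin{Thm}[Main theorem 2, rough statement]
Under either hypothesis, the loss attains its infimum.
\end{Thm}

\begin{Thm}[Main theorem 3, rough statement]
Both conclusions can fail in the disk at leverage exactly $1/3$. In every dimension above two they can fail with arbitrarily small leverage and arbitrarily large, comparable weighted degrees.
\end{Thm}

The proof follows the mean distance between the points. If it diverges, the configuration approaches a system of weighted points on the ideal boundary. The leading outward and inward forces cancel, and the next term decides the direction of motion. Differentiating a sum of mutual distances, and then comparing diffuse input affinities with a packing bound for the output, is a technique of \cite{JW}. Here the boundary points carry arbitrary weights, and we determine the sign by two exact computations. One expresses the drift of each point through a Dirichlet energy of the graph. The other is a packing inequality derived from the weighted Hilbert matrix.

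Section \ref{sec:alg} defines the algorithm and Section \ref{sec:cond} states our conditions. Section \ref{sec:lev} estimates the leverage, and Section \ref{sec:flow} sets up the gradient flow. Section \ref{sec:main} analyzes diverging configurations and proves the main theorems.

We write $\Hy^m$ for hyperbolic space of dimension $m$ and curvature $-1$. A configuration is $Y=(y_1,\dots,y_n)\in(\Hy^m)^n$, and $d_{ij}=d(y_i,y_j)$. Sums over $i\ne j$ run over ordered pairs. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

\section{Poincar\'e embedding algorithm}\label{sec:alg}

In the ball model of $\Hy^m$, the distance is given by
\begin{equation}\label{eq:dist}
\sinh\frac{d(x,y)}2=\frac{\|x-y\|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.
\end{equation}
The input is a connected weighted graph $G$ on $n\ge3$ vertices, with affinities $p_{ij}=p_{ji}\ge0$ and $p_{ii}=0$. Its edges are the pairs with $p_{ij}>0$, and its weighted degrees are $s_i=\sum_jp_{ij}$.

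\begin{Def}
The output affinities and the \emph{softmax loss} of $Y$ are
\begin{equation}\label{eq:loss}
q_{ij}=s_i\,\frac{e^{-d_{ij}}}{\sum_{k\ne i}e^{-d_{ik}}},\qquad
\cost(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\end{equation}
\end{Def}

The loss is a weighted sum of Kullback--Leibler divergences, one for each vertex. It is nonnegative, vanishes only when $q=p$, and is invariant under isometries. The algorithm decreases it by Riemannian gradient descent in all the points at once.

We study the full softmax \eqref{eq:loss}, in which every other vertex appears in the denominator. Implementations vary this form. For example, \cite{NK17} samples the denominator from non-neighbors, and \cite{Klim} uses a temperature and a symmetrized divergence. Our theorems concern \eqref{eq:loss}, and Remark \ref{rmk:variants} shows that such choices can change the answer.

\section{Conditions on the graph}\label{sec:cond}

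For $u\in\R^n$, define the Dirichlet energy and the variation of $u$ over the neighbors of $i$ by
\[
\En(u)=\sum_{j<k}p_{jk}(u_j-u_k)^2,\qquad V_i(u)=\min_{b\in\R}\sum_jp_{ij}(u_j-b)^2.
\]

\begin{Def}\label{def:lev}
The \emph{leverage} $\theta_i$ is the least constant such that $V_i(u)\le\theta_i\,\En(u)$ for all $u\in\R^n$.
\end{Def}

Equivalently, $\theta_i$ is the largest share of the energy that the edges at $i$ can carry, among functions that are harmonic at $i$. We also use an effective number of neighbors and a degree ratio,
\[
K=\min_{(i,j):\,p_{ij}>0}\frac{s_i}{p_{ij}},\qquad \rho=\frac{s_{\max}}{s_{\min}}.
\]
For an unweighted graph, $K$ is the minimum degree. Recall that $G$ is $2$-connected if it stays connected after any one vertex is deleted. We will assume one of the following.
\begin{itemize}
\item[(A)] $\theta_i<1/3$ for every $i$.
\item[(B)] $G$ is $2$-connected and $K\ge40\rho^2$.
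\end{itemize}
Condition (B) requires no expansion. It holds for every $2$-connected regular graph of degree at least $40$, and for every symmetric doubly stochastic affinity matrix whose off-diagonal entries lie in $(0,1/40]$.

\section{Leverage}\label{sec:lev}

Let $\lambda_2$ be the algebraic connectivity of $G$, that is, the minimum of $\En(u)$ subject to $\sum_ju_j=0$ and $\sum_ju_j^2=1$. Let $p_{\max}=\max p_{ij}$.

\begin{Lem}\label{lem:lev}
We have $\theta_i\le\min\{1,\,p_{\max}/\lambda_2\}$. If $i$ is a cut vertex, then $\theta_i=1$.
\end{Lem}
\begin{proof}
The two bounds follow by taking $b=u_i$ and $b=\frac1n\sum_ju_j$ in the definition of $V_i$. If $i$ is a cut vertex, let $u$ equal $1$ on one component of $G-i$ and $0$ on the others, and let $u_i$ be the minimizing value of $b$. Then $\En(u)=V_i(u)>0$.
\end{proof}

Thus (A) implies that $G$ is $2$-connected, and (A) holds for every unweighted graph with $\lambda_2>3$. Under (B), individual leverages need not be small. The next lemma, a trace bound in the spirit of Foster's theorem on effective resistances, shows that their average is small.

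\begin{Lem}\label{lem:avg}
For every connected weighted graph, $\sum_i\theta_i\le\dfrac{7n}{2K}$.
\end{Lem}
\begin{proof}
The matrix $P=(p_{ij}/s_i)$ is self-adjoint on $\ell^2(s)$. Take orthonormal eigenfunctions $f_1,\dots,f_n$ with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$. We have $\En(u)=\langle u,(I-P)u\rangle_s$ and $V_i(u)=\sum_jp_{ij}u_j^2-s_i(Pu)_i^2$. In particular,
\[
\sum_iV_i(f_r)=1-\mu_r^2.
\]
Write $V_i(u)=\|R_iu\|^2$ for a linear map $R_i$ on $\ell^2(s)$. This map kills constants, and $\|R_i\|^2\le1/K$ because $p_{ij}\le s_j/K$. If $\Gamma$ is the pseudoinverse of $I-P$, then $\theta_i=\|R_i\Gamma^{1/2}\|^2=\|R_i\Gamma R_i^*\|$.

Put $g(\mu)=\big(\frac1{1-\mu}-\frac32\big)_+$, so that $\Gamma\preceq\frac32I+\sum_{r\ge2}g(\mu_r)f_r\otimes f_r$. The norm of a positive semidefinite operator is at most its trace. Hence
\[
\theta_i\le\frac3{2K}+\sum_{r\ge2}g(\mu_r)V_i(f_r).
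\]
We sum over $i$ and conclude with the two estimates
\[
g(\mu)(1-\mu^2)=\tfrac12(1+\mu)(3\mu-1)_+\le2\mu^2,\qquad
\sum_r\mu_r^2=\sum_{i,j}\frac{p_{ij}^2}{s_is_j}\le\frac nK.\qedhere
\]
\end{proof}

\section{Gradient flow}\label{sec:flow}

Suppose first that the points are distinct. Let $e_{ij}$ be the unit tangent vector at $y_i$ pointing toward $y_j$, so that $\nabla_{y_i}d_{ij}=-e_{ij}$. Up to a constant, the loss equals $\sum_{i\ne j}p_{ij}d_{ij}+\sum_is_i\log\sum_{k\ne i}e^{-d_{ik}}$. Therefore
\begin{equation}\label{eq:grad}
\nabla_{y_i}\cost=2\sum_{j\ne i}\omega_{ij}e_{ij},\qquad
\omega_{ij}=\frac{q_{ij}+q_{ji}}2-p_{ij},\qquad \sum_{i\ne j}\omega_{ij}=0.
\end{equation}
The numbers $\omega_{ij}$ are bounded, so $\cost$ is globally Lipschitz. It need not be differentiable where points collide. We therefore define a \emph{trajectory} to be a locally absolutely continuous curve with
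\[
\dot Y(t)\in-\partial\cost(Y(t))\quad\text{for almost every }t\ge0,
\]
where $\partial\cost$ is the Clarke subdifferential for the product metric. Trajectories exist from every initial configuration, and away from collisions they solve $\dot Y=-\nabla\cost$. We call $Y$ \emph{critical} if $0\in\partial\cost(Y)$. The map $\partial\cost$ has a closed graph.

In hyperboloid coordinates, $\cost$ is a locally Lipschitz subanalytic function on $\R^{mn}$, and it is definable in the o-minimal structure $\R_{\exp}$. We use three published facts about such functions.
\begin{itemize}
\item[(F1)] Along a trajectory, $\frac d{dt}\cost(Y)=-\|\dot Y\|^2$ almost everywhere. This is the chain rule of \cite{DDKL}.
\item[(F2)] Every $Y_*$ has a neighborhood and constants $a\in(0,1)$, $C>0$ such that $|\cost(Y)-\cost(Y_*)|^a\le C\|v\|$ for all $Y$ in the neighborhood and all $v\in\partial\cost(Y)$. This is the nonsmooth \L ojasiewicz inequality \cite{BDLS}.
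\item[(F3)] The loss takes finitely many values on its critical points \cite{BDLS}.
\end{itemize}

\section{Confinement of $\{y_i\}$ and attainment of the infimum}\label{sec:main}

We take $m=2$ until Section \ref{sec:sharp}. The size of a configuration is measured by its mean distance,
\[
\Phi(Y)=\frac1{n(n-1)}\sum_{i\ne j}d_{ij}.
\]
We first describe configurations with bounded loss and large $\Phi$. We then reduce the motion of $\Phi$ to the sign of one quantity on the ideal boundary, and determine that sign under (A) and (B).

\subsection{When the mean distance diverges}

The first lemma is a hyperbolic counterpart of \cite[Lemma 6.2]{JW}. It compares differences of distances instead of ratios, and it allows zero affinities.

\begin{Lem}\label{lem:star}
Let $G$ be $2$-connected. For every $c_0$ there is $c$ such that $\cost(Y)\le c_0$ implies $|d_{ij}-\Phi(Y)|\le c$ for all $i\ne j$.
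\end{Lem}
\begin{proof}
All constants depend only on $G$ and $c_0$. Put $\ell_i=\min_{k\ne i}d_{ik}$ and $\ell=\min_i\ell_i$, and let $g_{ij}=d_{ij}-\ell\ge0$. It suffices to bound all $g_{ij}$.

The sum $\sum_{i\ne j} p_{ij}\log(s_i/q_{ij})$ differs from $\cost$ by a constant, and
\[
\log(s_i/q_{ij})\ge d_{ij}-\ell_i\ge0.
\]
Hence $\ell_j\le d_{ij}\le\ell_i+c_1$ on every edge. Since $G$ is connected, $g_{ij}\le c_2$ on every edge.

Let $(j|k)_i=\frac12(d_{ij}+d_{ik}-d_{jk})$. By Gromov hyperbolicity, there is an absolute constant $\delta$ with
\[
(j|l)_i\ge\min\{(j|k)_i,(k|l)_i\}-\delta.
\]
An edge $\{k,l\}$ that avoids $i$ has $(k|l)_i\ge(\ell-c_2)/2$. Since $G-i$ is connected, we get $(j|k)_i\ge(\ell-c_2)/2-n\delta$ for all distinct $i,j,k$. This says that
\[
g_{jk}\le g_{ij}+g_{ik}+c_2+2n\delta.
\]
Induction along a simple path from $j$ to $k$ now bounds $g_{jk}$.
\end{proof}

For distinct real numbers $z_1,\dots,z_n$ and weights $h_i\ge0$, define
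\begin{equation}\label{eq:kw}
\kappa_{ij}=\frac{h_ih_j}{(z_i-z_j)^2},\qquad w_{ij}=\frac{h_i}{z_j-z_i}\qquad(i\ne j).
\end{equation}
Diagonal terms are omitted from all sums that involve these quantities. The next lemma shows that $\kappa_{ij}$ is the limiting kernel, and that $w_{ij}$ records the direction in which $y_i$ sees $y_j$.

\begin{Lem}\label{lem:limit}
Let $G$ be $2$-connected. Consider a sequence of configurations with bounded loss and $\Phi\to\infty$, and put $\epsilon=e^{-\Phi/2}$. Along a subsequence, there are distinct $z_i\in\R$, weights $h_i>0$, and orthonormal frames at the points $y_i$ such that
\begin{equation}\label{eq:limit}
\epsilon^{-2}e^{-d_{ij}}\to\kappa_{ij},\qquad
e_{ij}=\big(2\epsilon w_{ij}+o(\epsilon),\ 1+O(\epsilon^2)\big).
\end{equation}
\end{Lem}
\begin{proof}
Lemma \ref{lem:star} gives $\cosh d_{ij}\asymp\epsilon^{-2}$ for $i\ne j$. Let $\bar y$ be the normalized sum of the points in the hyperboloid model. Then
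\[
\cosh d(\bar y,y_i)=\frac{\sum_j\cosh d_{ij}}{\big(\sum_{j,k}\cosh d_{jk}\big)^{1/2}}\asymp\epsilon^{-1}.
\]
Move $\bar y$ to the center of the disk, so that $1-\|y_i\|\asymp\epsilon$. Along a subsequence, each $y_i$ converges to a point of the unit circle. Pass to the upper half-plane by a fixed M\"obius map whose pole is none of these limits. Along a further subsequence, $y_i=(x_i,\epsilon t_i)$ with $x_i\to z_i$ and $t_i\to h_i>0$. In these coordinates,
\[
2\cosh d_{ij}=\frac{(x_i-x_j)^2}{\epsilon^2t_it_j}+\frac{t_i}{t_j}+\frac{t_j}{t_i}.
\]
It follows that the $z_i$ are distinct and that the first limit holds. Differentiating in the horizontal and vertical unit directions gives
\[
e_{ij}=\frac1{\sinh d_{ij}}\Big(\frac{x_j-x_i}{\epsilon t_j},\ \cosh d_{ij}-\frac{t_i}{t_j}\Big),
\]
which yields the expansion of $e_{ij}$.
\end{proof}

\subsection{Information from the mean distance}

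Away from collisions, the flow satisfies $\frac d{dt}\Phi=-\langle\nabla\Phi,\nabla\cost\rangle$. As in \cite[Lemma 6.4]{JW}, the leading term cancels because the two affinities have the same total mass.

\begin{Lem}\label{lem:virial}
If the points are distinct, then
\[
\langle\nabla\Phi,\nabla\cost\rangle=\frac2{n(n-1)}\sum_i\sum_{j,k\ne i}\omega_{ij}\,\|e_{ij}-e_{ik}\|^2.
\]
\end{Lem}
\begin{proof}
We have $\nabla_{y_i}\Phi=-\frac2{n(n-1)}\sum_{k\ne i}e_{ik}$. Pair this with \eqref{eq:grad} and use $\langle e_{ij},e_{ik}\rangle=1-\frac12\|e_{ij}-e_{ik}\|^2$. The constant term contributes a multiple of $\sum_{i\ne j}\omega_{ij}=0$.
\end{proof}

\begin{Def}
A \emph{boundary equilibrium} consists of distinct $z_i\in\R$ and weights $h_i>0$ such that $\omega_{ij}:=\kappa_{ij}-p_{ij}$ satisfies
\begin{equation}\label{eq:bal}
\sum_j\omega_{ij}=0,\qquad \sum_j\omega_{ij}w_{ij}=0\qquad\text{for every }i.
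\end{equation}
Its \emph{inward drift} is $\Delta=\sum_i\Delta_i$, where $\Delta_i=\sum_j\omega_{ij}w_{ij}^2$.
\end{Def}

The mean distance may increase while the configuration is far from equilibrium. The next proposition shows that any such increase is offset by a decrease of the loss.

\begin{Prop}\label{prop:lyap}
Suppose that $G$ is $2$-connected and that $\Delta>0$ at every boundary equilibrium. For every $c_0$ there are $R,\Lambda>0$ with the following property. If $\cost(Y)\le c_0$ and $\Phi(Y)\ge R$, then the points are distinct and
\begin{equation}\label{eq:lyap}
\langle\nabla\Phi,\nabla\cost\rangle+\Lambda\|\nabla\cost\|^2>0.
\end{equation}
\end{Prop}
\begin{proof}
The points are distinct for large $R$ by Lemma \ref{lem:star}. If the claim fails, there are configurations $Y^\nu$ with $\cost\le c_0$, $\Phi\to\infty$, and
\begin{equation}\label{eq:contra}
\langle\nabla\Phi,\nabla\cost\rangle+\nu\|\nabla\cost\|^2\le0.
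\end{equation}
Take the subsequence from Lemma \ref{lem:limit}. Lemma \ref{lem:virial} gives $\langle\nabla\Phi,\nabla\cost\rangle=O(\epsilon^2)$, so \eqref{eq:contra} forces $\|\nabla\cost\|=o(\epsilon)$.

We have $q_{ij}\to a_i\kappa_{ij}$, where $a_i=s_i/\sum_k\kappa_{ik}$. Let $\bar\omega_{ij}$ be the corresponding limit of the coefficients in \eqref{eq:grad}. The two components of the gradient give
\[
\sum_j\bar\omega_{ij}=0,\qquad\sum_j\bar\omega_{ij}w_{ij}=0.
\]
The first equation reads $\sum_j\kappa_{ij}(a_j-a_i)=0$. Applied at an index that maximizes $a_i$, it shows that all $a_i$ equal one number $a$. Thus $(z,\sqrt a\,h)$ is a boundary equilibrium, and its inward drift is $\Delta=a\sum_{i\ne j}\bar\omega_{ij}w_{ij}^2$. By Lemma \ref{lem:virial} and the two equations above,
\[
\epsilon^{-2}\langle\nabla\Phi,\nabla\cost\rangle\to
\frac8{n(n-1)}\sum_i\sum_{j,k\ne i}\bar\omega_{ij}(w_{ij}-w_{ik})^2=\frac{8\Delta}{na}>0.
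\]
This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Affinities $p_{ij}$ and $\kappa_{ij}$}

For fixed $i$, let $\sum'_{j,k}$ denote the sum over ordered pairs of distinct indices $j,k$, both different from $i$. Define
\[
T_i=\sideset{}{'}\sum_{j,k}\kappa_{ij}\kappa_{ik},\qquad
F_i=\sideset{}{'}\sum_{j,k}p_{jk}(w_{ij}-w_{ik})^2,\qquad T=\sum_iT_i.
\]
For distinct $i,j,k$, substitution of \eqref{eq:kw} gives
\begin{equation}\label{eq:tri}
\kappa_{jk}(w_{ij}-w_{ik})^2=\kappa_{ij}\kappa_{ik},\qquad
(w_{ij}-w_{ik})(w_{jk}-w_{ji})=\kappa_{ij}.
\end{equation}
These are Penner's relations for an ideal triangle decorated with horocycles \cite{Penner}. They lead to a second formula for the drift.

\begin{Lem}\label{lem:cubic}
At a boundary equilibrium, $6\Delta_i=F_i-T_i$ for every $i$.
\end{Lem}
\begin{proof}
Fix $i$ and put $x_j=w_{ij}$. For $j\ne i$, the second relation in \eqref{eq:tri} and the equations \eqref{eq:bal} at $j$ give
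\[
\sum_{k\ne i,j}\frac{\omega_{jk}}{x_j-x_k}=\frac1{\kappa_{ij}}\sum_{k\ne j}\omega_{jk}(w_{jk}-w_{ji})=0.
\]
Multiply by $x_j^3$, sum over $j\ne i$, and symmetrize in $j,k$. The result is
\[
\sideset{}{'}\sum_{j,k}\omega_{jk}(x_j^2+x_jx_k+x_k^2)=0.
\]
The rows of $\omega$ sum to zero, so $\sum'\omega_{jk}x_j^2=-\sum_j\omega_{ij}x_j^2=-\Delta_i$. Therefore $\sum'\omega_{jk}x_jx_k=2\Delta_i$, and
\[
\sideset{}{'}\sum_{j,k}\omega_{jk}(x_j-x_k)^2=-6\Delta_i.
\]
By the first relation in \eqref{eq:tri}, the left side equals $T_i-F_i$.
\end{proof}

The next lemma is the packing inequality. It says that, on average, a point must see its $\kappa$-neighbors in well-separated directions. The matrix in its proof and the partial fraction expansion come from work on Hilbert's inequality \cite{MV}; see \cite{PL} for related cancellation identities.

\begin{Lem}\label{lem:pack}
For all distinct $z_i\in\R$, all $h_i\ge0$ and all $b_i\in\R$,
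\[
T\le4\sum_{i\ne j}\kappa_{ij}(w_{ij}-b_i)^2.
\]
\end{Lem}
\begin{proof}
Let $H$ be the skew-symmetric matrix with entries $H_{jk}=\sqrt{h_jh_k}/(z_j-z_k)$ off the diagonal. Then $(H_{jk})^2=\kappa_{jk}$. Put $\sigma_j=\sum_{i\ne j}w_{ij}$. For $j\ne k$, partial fractions give
\[
(H^2)_{jk}=H_{jk}X_{jk},\qquad
X_{jk}:=\sum_{i\ne j,k}(w_{ij}-w_{ik})=\sigma_j-\sigma_k+w_{jk}-w_{kj}.
\]
Since $H^2$ is symmetric and $H^3$ is skew-symmetric,
\begin{equation}\label{eq:div}
\sum_{k\ne j}\kappa_{jk}X_{jk}=(H^3)_{jj}=0.
\end{equation}

We next claim that
\begin{equation}\label{eq:norm}
\sum_{j\ne k}\kappa_{jk}X_{jk}^2=\sum_{j\ne k}\sum_{i,l}H_{ji}H_{ik}H_{kl}H_{lj}=T.
\end{equation}
The terms with $i=l$ sum to $T$. Every other nonzero term involves four distinct indices. Label such a set by $1,2,3,4$, and put
\[
\alpha=(z_1-z_2)(z_3-z_4),\quad\beta=(z_1-z_3)(z_4-z_2),\quad\gamma=(z_1-z_4)(z_2-z_3).
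\]
Each of the three four-cycles on this set occurs eight times. Their total contribution is
\[
-8h_1h_2h_3h_4\Big(\frac1{\alpha\gamma}+\frac1{\alpha\beta}+\frac1{\beta\gamma}\Big)=0,
\]
because $\alpha+\beta+\gamma=0$. This proves \eqref{eq:norm}.

Now let $U_{jk}=(w_{jk}-b_j)-(w_{kj}-b_k)$. Then $U_{jk}-X_{jk}=f_k-f_j$ with $f=\sigma+b$. By \eqref{eq:div} and the antisymmetry of $X$, we have $\sum_{j\ne k}\kappa_{jk}X_{jk}(U_{jk}-X_{jk})=0$. Hence
\[
T=\sum_{j\ne k}\kappa_{jk}X_{jk}^2\le\sum_{j\ne k}\kappa_{jk}U_{jk}^2\le4\sum_{j\ne k}\kappa_{jk}(w_{jk}-b_j)^2.\qedhere
\]
\end{proof}

We now bring in the leverage. Fix a boundary equilibrium. By \eqref{eq:bal}, the weights $\kappa_{ij}$ and $p_{ij}$ have the same total $s_i$, and they give $w_{ij}$ the same mean, which we call $b_i$. Put
\[
u_{ij}=w_{ij}-b_i,\qquad u_{ii}=0,\qquad
A_i=\sum_j\kappa_{ij}u_{ij}^2,\qquad B_i=\sum_jp_{ij}u_{ij}^2.
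\]
Then $\Delta_i=A_i-B_i$. The function $j\mapsto u_{ij}$ has $V_i=B_i$ and $\En=B_i+F_i/2$. Consequently, for any $\theta\ge\theta_i$,
\begin{equation}\label{eq:B}
(1-\theta)B_i\le\tfrac12\theta F_i.
\end{equation}
Substituting $B_i=A_i-\Delta_i$ and $F_i=T_i+6\Delta_i$, we obtain
\begin{equation}\label{eq:A}
(1-\theta)A_i\le(1+2\theta)\Delta_i+\tfrac12\theta T_i.
\end{equation}

\begin{Prop}\label{prop:A}
Under (A), every boundary equilibrium has $\Delta>0$.
\end{Prop}
\begin{proof}
Take $\theta=\max_i\theta_i$ in \eqref{eq:A} and sum over $i$. Lemma \ref{lem:pack} gives $\sum_iA_i\ge T/4$, so
\[
(1+2\theta)\Delta\ge\frac{1-3\theta}4\,T.
\]
The right side is positive because $\theta<1/3$ and $n\ge3$.
\end{proof}

Under (B) we have to discount the vertices of large leverage. This introduces an error, so we also need to show that $T$ cannot be small.

\begin{Prop}\label{prop:B}
Under (B), every boundary equilibrium has $\Delta>0$.
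\end{Prop}
\begin{proof}
Suppose that $\Delta\le0$. Put
\[
\phi_i=1-\theta_i,\qquad S=\sum_is_i^2,\qquad\Theta=s_{\max}^2\sum_i\theta_i,\qquad\eta=\Theta/S.
\]
Lemma \ref{lem:avg} and (B) give $\eta\le7\rho^2/(2K)\le7/80$. Also $\sum_i\theta_iT_i\le\Theta$, since $T_i\le s_i^2$.

\emph{Step 1: upper bounds.} Use \eqref{eq:A} with $\theta=\theta_i$ and divide by $1+2\theta_i$. Since $(1-\theta)^2(1+2\theta)\le1$ on $[0,1]$, we get $\phi_i^3A_i\le\Delta_i+\theta_iT_i/2$. Therefore
\begin{equation}\label{eq:sumA}
\sum_i\phi_i^3A_i\le\Theta/2.
\end{equation}
If $B_i>A_i$, then $F_i<T_i$ by Lemma \ref{lem:cubic}, and \eqref{eq:B} gives $\phi_i^3B_i\le\theta_iT_i/2$. With $M_i=\max\{A_i,B_i\}$, it follows that
\begin{equation}\label{eq:sumM}
\sum_i\phi_i^3M_i\le\Theta.
\end{equation}
Apply Lemma \ref{lem:pack} with weights $\phi_ih_i$ and centers $\phi_ib_i$. By \eqref{eq:sumA},
\[
\sum_i\sideset{}{'}\sum_{j,k}\phi_i^2\phi_j\phi_k\,\kappa_{ij}\kappa_{ik}
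\le4\sum_{i\ne j}\phi_i^3\phi_j\kappa_{ij}u_{ij}^2\le2\Theta.
\]
We have $\phi_i^2\phi_j\phi_k\ge1-2\theta_i-\theta_j-\theta_k$, and the row sums of $\kappa$ are at most $s_{\max}$. So the left side is at least $T-4\Theta$. We conclude that
\begin{equation}\label{eq:sumT}
\sum_iF_i=T+6\Delta\le T\le6\Theta.
\end{equation}

\emph{Step 2: a lower bound at each vertex.} Fix $j$. Choose $i=i(j)$ to maximize $\kappa_{ij}$, and put $\alpha_j=\kappa_{ij}/s_j$. Then
\begin{equation}\label{eq:Tj}
T_j=s_j^2-\sum_k\kappa_{jk}^2\ge(1-\alpha_j)s_j^2.
\end{equation}
Since $\sum_k\kappa_{jk}u_{jk}=0$, the Cauchy--Schwarz inequality gives
\[
\kappa_{ij}^2u_{ji}^2\le(s_j-\kappa_{ij})(A_j-\kappa_{ij}u_{ji}^2).
\]
This rearranges to $s_ju_{ji}^2\le(1-\alpha_j)A_j/\alpha_j$. Hence
\[
\sum_kp_{jk}(w_{jk}-w_{ji})^2=B_j+s_ju_{ji}^2\le M_j/\alpha_j.
\]
Define $J_j=\sum_{k\ne i,j}p_{jk}(w_{ij}-w_{ik})^2$. Multiply the second relation in \eqref{eq:tri} by $p_{jk}$, sum over $k\ne i,j$, and apply Cauchy--Schwarz again. We get $\kappa_{ij}^2(s_j-p_{ij})^2\le J_jM_j/\alpha_j$, and so
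\begin{equation}\label{eq:local}
(1-1/K)^2\,\alpha_j^3s_j^4\le J_jM_j.
\end{equation}

\emph{Step 3: the contradiction.} The terms of $\sum_jJ_j$ are distinct terms of $\sum_iF_i$. Thus $\sum_jJ_j\le6\Theta$ by \eqref{eq:sumT}. From \eqref{eq:local}, H\"older's inequality and \eqref{eq:sumM},
\[
(1-1/K)^{2/3}\sum_j\phi_j\alpha_js_j^2
\le\sum_jJ_j^{1/3}(\phi_j^3M_j)^{1/3}(s_j^2)^{1/3}\le(6\Theta^2S)^{1/3}.
\]
On the other hand, $\phi_j\alpha_j\ge1-\theta_j-(1-\alpha_j)$. By \eqref{eq:Tj} and \eqref{eq:sumT},
\[
\sum_j\phi_j\alpha_js_j^2\ge S-\Theta-T\ge(1-7\eta)S.
\]
Together these give $(1-1/K)^2(1-7\eta)^3\le6\eta^2$. For $K\ge40$ and $\eta\le7/80$, the left side exceeds $0.055$ and the right side is below $0.046$. This is a contradiction.
\end{proof}

\subsection{The first main theorem: convergence of $\{y_i\}$}

By Lemma \ref{lem:lev} and the last two propositions, each of (A) and (B) implies the hypotheses of Proposition \ref{prop:lyap}.

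\begin{Thm}\label{thm:flow}
Let $G$ satisfy (A) or (B). Then every trajectory in $(\Hy^2)^n$ has finite length and converges to a critical point of $\cost$. In particular, all the points stay in a compact subset of the open disk.
\end{Thm}
\begin{proof}
Put $c_0=\cost(Y(0))$, and take $R,\Lambda$ from Proposition \ref{prop:lyap}. The loss is nonincreasing by (F1). On any time interval where $\Phi>R$, the trajectory is smooth and $\Phi+\Lambda\cost$ decreases by \eqref{eq:lyap}. Since $0\le\cost\le c_0$,
\[
\Phi(Y(t))\le R':=\max\{R,\Phi(Y(0))\}+\Lambda c_0\qquad\text{for all }t\ge0.
\]

It remains to exclude a drift of the configuration as a whole. We use \L ojasiewicz's length argument, modulo isometries. Let $c_\infty=\lim_{t\to\infty}\cost(Y(t))$. Each $Y(t)$ is isometric to a point of the compact set $\mathcal K=\{Y:y_1=0,\ \Phi(Y)\le R'\}$. Cover $\mathcal K\cap\{\cost=c_\infty\}$ by finitely many neighborhoods from (F2). This gives $a\in(0,1)$ and $C,\delta>0$ such that
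\[
|\cost(Y)-c_\infty|^a\le C\|v\|
\]
whenever $Y\in\mathcal K$, $|\cost(Y)-c_\infty|\le\delta$ and $v\in\partial\cost(Y)$. The inequality is invariant under isometries, so it holds along the trajectory for large $t$. As long as $\cost>c_\infty$, (F1) then gives
\[
-\frac d{dt}(\cost-c_\infty)^{1-a}\ge\frac{1-a}C\,\|\dot Y\|
\]
almost everywhere. If the loss reaches $c_\infty$, the trajectory is constant from that time on. In both cases the length is finite, so $Y(t)$ converges. There are times tending to infinity at which $-\dot Y\in\partial\cost(Y)$ and $\|\dot Y\|\to0$. The limit is therefore critical.
\end{proof}

\subsection{The second main theorem: the infimum is attained}

\begin{Thm}\label{thm:min}
Let $G$ satisfy (A) or (B). Then $\cost$ has a global minimizer in $(\Hy^2)^n$, and the set of global minimizers is compact modulo isometries.
\end{Thm}
\begin{proof}
Let $c_0$ be the loss when all points coincide, and take $R,\Lambda$ from Proposition \ref{prop:lyap}. Let $0<\tau\le1/\Lambda$. The function $\cost+\tau\Phi$ is coercive on $\{y_1=0\}$ and invariant under isometries. It therefore has a global minimizer $Y_\tau$ with $y_1=0$. Comparison with the coincident configuration gives $\cost(Y_\tau)\le c_0$.

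If $\Phi(Y_\tau)\ge R$, the points are distinct and $\nabla\cost=-\tau\nabla\Phi$ at $Y_\tau$. Then
\[
\langle\nabla\Phi,\nabla\cost\rangle+\Lambda\|\nabla\cost\|^2=-\tau(1-\Lambda\tau)\|\nabla\Phi\|^2\le0,
\]
contrary to \eqref{eq:lyap}. So $\Phi(Y_\tau)<R$, and $Y_\tau$ converges to some $Y_*$ along a sequence $\tau\to0$. For every $Y$ we have $\cost(Y_\tau)\le\cost(Y)+\tau\Phi(Y)$, and hence $\cost(Y_*)\le\cost(Y)$.

Finally, a global minimizer with $\Phi\ge R$ would have $\nabla\cost=0$, which \eqref{eq:lyap} excludes. This proves compactness.
\end{proof}

\subsection{The third main theorem: sharpness}\label{sec:sharp}

Let $G_N$ be the weighted graph whose vertices are the points $z_i$ of the grid $\{1,\dots,N\}^2$, with $p_{ij}=\|z_i-z_j\|^{-2}$.

\begin{Thm}\label{thm:sharp}
Suppose that $m=N=2$, or that $m\ge3$ and $N\ge2$. Then the loss of $G_N$ on $(\Hy^m)^n$ has no minimizer, and $\Phi(Y(t))\to\infty$ for every trajectory that starts in a certain nonempty open set. Moreover:
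\begin{itemize}
\item[(i)] $G_2$ has $\lambda_2=3p_{\max}$, and all its leverages equal $1/3$.
\item[(ii)] As $N\to\infty$, the graph $G_N$ has $\max_i\theta_i\to0$, $K\to\infty$ and $\rho=O(1)$.
\end{itemize}
\end{Thm}
\begin{proof}
We first show that the infimum is zero. For $m\ge3$, put $y_i=(z_i,\epsilon)$ in the upper half-space model of $\Hy^3\subset\Hy^m$. Then $\epsilon^{-2}e^{-d_{ij}}\to p_{ij}$ as $\epsilon\to0$, so $\cost\to0$. For $m=N=2$, take a growing square centered at the origin of the disk. By \eqref{eq:dist}, its diagonal exceeds its side by $\log2+o(1)$, and again $\cost\to0$.

Suppose that $\cost(Y)=0$. Then $e^{-d_{ij}}=c_ip_{ij}$ for some numbers $c_i$, and symmetry makes all $c_i$ equal. A unit square of the grid is thus mapped to four points with sides of some length $\ell$ and diagonals of length $\ell+\log2$. Ptolemy's inequality in $\R^m$, together with \eqref{eq:dist}, gives
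\[
\sinh\frac{\ell+\log2}2\le\sqrt2\,\sinh\frac\ell2.
\]
But the left side exceeds the right by $e^{-\ell/2}/(2\sqrt2)$. So the loss is positive everywhere and has no minimizer.

By (F3), there is $c_*>0$ such that the nonempty open set $\{\cost<c_*\}$ contains no critical point. Take a trajectory that starts in this set, and suppose that $\Phi(Y(t_\nu))$ is bounded for some $t_\nu\to\infty$. The speed is bounded and $\int_0^\infty\|\dot Y\|^2\,dt<\infty$. Hence there are times $t'_\nu\in[t_\nu,t_\nu+1]$ at which $\Phi$ is bounded, $-\dot Y\in\partial\cost(Y)$ and $\|\dot Y\|\to0$. After isometries, a subsequence of $Y(t'_\nu)$ converges to a critical point with loss below $c_*$. This is impossible, so $\Phi(Y(t))\to\infty$.

For (i), the Laplacian eigenvalues of $G_2$ are $0,3,3,4$, and $p_{\max}=1$. Thus $\theta_i\le1/3$ by Lemma \ref{lem:lev}. Equality is attained by the function that equals $1$ and $-1$ on the two nearest neighbors of $i$ and $0$ elsewhere, for which $V_i=2$ and $\En=6$.

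For (ii), we have $s_i\asymp\log N$ uniformly in $i$, so $K\asymp\log N$ and $\rho=O(1)$. All weights are at least $1/(2N^2)$, which gives $\lambda_2\ge1/2$. Let $u$ have mean zero. For each $j$,
\[
s_ju_j^2\le2\sum_kp_{jk}(u_j-u_k)^2+2\sum_kp_{jk}u_k^2.
\]
Multiply by $p_{ij}\le1$ and sum over $j$. By Cauchy--Schwarz, $\sum_jp_{ij}p_{jk}\le\zeta$, where $\zeta=\sum_{z\in\mathbb Z^2\setminus\{0\}}\|z\|^{-4}<\infty$. Therefore
\[
s_{\min}V_i(u)\le4\En(u)+2\zeta\sum_ku_k^2\le(4+4\zeta)\En(u),
\]
and $\theta_i=O(1/\log N)$.
\end{proof}

\begin{Rmk}\label{rmk:variants}
It matters that the neighbors appear in the denominator of \eqref{eq:loss}. If each edge competes only with non-neighbors, the loss becomes
\[
\sum_{i\ne j}p_{ij}\log\Big(1+\sum_{k\ne i:\,p_{ik}=0}e^{d_{ij}-d_{ik}}\Big).
\]
Join each vertex of an $n$-cycle, $n\ge42$, to the $20$ nearest vertices on each side. This graph satisfies (B). By symmetry, the flow preserves the family of centered regular polygons with vertices in cyclic order. At hyperbolic radius $r$ we have $\sinh(d_{ij}/2)=\sinh r\,\sin(\pi|i-j|/n)$. Thus $\partial_rd_{ij}=2\coth r\,\tanh(d_{ij}/2)$, which increases with $d_{ij}$. Every non-edge is longer than every edge, so the modified loss has a negative derivative in $r$ for all $r>0$. These trajectories diverge.
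\end{Rmk}

Several questions remain. Conditions (A) and (B) are sufficient, and we do not characterize all graphs whose trajectories are bounded. We do not expect the constant $40$ to be optimal. The radius $R$ in Proposition \ref{prop:lyap} comes from a compactness argument, and an explicit bound would determine the numerical precision that training requires. Other temperatures, and discrete or stochastic updates, are not covered by our proofs.

\end{document}
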